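\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\N}{\mathcal{N}}

\title{Adaptive Seeding without Independence:\\ $(1-1/e)^2$ Is the Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Adaptive Seeding, part of a budget is spent on accessible nodes of a network. A random set of their neighbors then appears, and the rest of the budget is spent on these neighbors so as to maximize a monotone submodular function. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer gave a $(1-1/e)^2$-approximation when the neighbors appear independently. Their locally-adaptive policies lose an unbounded factor once appearances are correlated.

We determine the approximability of the problem under \emph{arbitrary} distributions. Our main result is a $((1-1/e)^2-\epsilon)$-approximation for every monotone submodular function. It needs only samples from the distribution, respects the budget in every realization, and allows the network and the objective to be random as well. The ratio is optimal: any improvement is NP-hard, already for a coverage function and an explicit list of realizations. The main tool is a rule for sharing a hard budget among a Poisson number of blocks of different sizes.
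\end{abstract}

\section{Introduction}

Influence maximization~\cite{KKT} asks for a few individuals who can start a large cascade in a social network. A marketer can usually approach only its own customers, and these are seldom influential. Adaptive seeding~\cite{SS} addresses this in two stages: reward some customers for bringing their friends, see who shows up, and reward the most influential arrivals.

The known guarantees~\cite{SS,BPRSS,HS,RSS} assume that friends show up independently. This is a strong assumption in a subject whose premise is that people affect one another. A campaign may catch on in one community and be ignored in the next, and the point of waiting is to move the budget to wherever it has caught on. For covering problems, two-stage stochastic optimization has long handled arbitrary distributions given by samples~\cite{GPRS,ShS}. We ask for the same here.

\begin{center}
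\emph{How well can a submodular function be adaptively seeded under an arbitrary distribution?}
\end{center}

\paragraph{The model.} We are given accessible nodes $X$, potential neighbors $\N(X)$, and a budget $2\le k\le n$, where $n=|X|+|\N(X)|$. A \emph{scenario} $\omega$, drawn from a distribution $\mathcal D$, specifies the neighbors $N_\omega(v)\subseteq\N(X)$ that each $v\in X$ would bring, and an objective $f_\omega$. The benchmark is the optimal adaptive policy:
\[
\OPT=\max_{S\subseteq X,\ |S|\le k}\ \E_{\omega}\Big[\max\Big\{f_\omega(T):T\subseteq\textstyle\bigcup_{v\in S}N_\omega(v),\ |S|+|T|\le k\Big\}\Big].
\]
The model of~\cite{BPRSS} is the case of a fixed $f$ and $N_\omega(v)=R\cap\N(v)$, where $R$ contains the nodes independently.

An algorithm outputs a \emph{policy}: a set $S$ and a randomized polynomial-time rule that maps $\omega$ to a feasible $T$.\footnote{As in~\cite{BPRSS}, the rule may look at the entire realization. If $f$ is fixed and only $R\cap\N(S)$ is visible, one can draw the rest of $R$ from its conditional distribution. This is efficient for independent and for explicitly listed distributions.} Its value is $\E f_\omega(T)$, over $\omega$ and all random choices.

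\paragraph{Submodularity.} Write $f_A(C)=f(A\cup C)-f(A)$. All objectives are given by value oracles. They are normalized ($f(\emptyset)=0$), monotone, and submodular, so $f_A(C)$ is nonnegative and nonincreasing in $A$. Throughout,
\[
\gamma=1-1/e .
\]

\subsection{Warm up: what correlation breaks}

Take $m$ accessible nodes with $m^2$ private neighbors each, $k=2m$, and $f(T)=\min\{|T|,m\}$. With probability $1/m$ every neighbor appears. Otherwise one accessible node is chosen uniformly, and $m$ uniformly random neighbors of that node appear. Seeding all of $X$ gives $\OPT=m$.

A non-adaptive policy fixes a set of neighbors whose expected realized size is at most $k$. Each neighbor appears with probability at least $1/m$, so the set has at most $2m^2$ members, and its value is at most $3$. An $\epsilon$-locally-adaptive policy~\cite{BPRSS} divides the budget in advance among groups of at most $1/\epsilon^2$ accessible nodes. A group contains the chosen node with probability at most $1/(\epsilon^2m)$, so the value is at most $1+2/\epsilon^2$.

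Both classes lose a factor $\Omega(k)$. A good policy must be able to move its whole second-stage budget to the neighbors of a single node.

\subsection{Synopsis}

In each scenario the optimal second-stage set splits into \emph{blocks}, one for each parent. The \emph{size} of a block is the fraction of the second-stage budget it uses. We choose the first stage by Poisson sampling from a fractional solution, so each scenario receives a Poisson process of blocks of expected total size at most one.

Four losses can now occur. A useful parent may be missing. The best subset of a parent's neighbors is hard to find. The blocks may overflow the budget. Finally, their values may overlap. When all blocks have size one, the first two losses already multiply to $\gamma^2$. We must therefore show that all four together cost no more than this, for every mixture of sizes.

We order the blocks randomly and assign each a \emph{level}, the fraction of its value that we try to collect. The levels always fit the budget. Each block sets aside part of its gain to pay for overlaps with later blocks, and we prove that blocks of every size retain a $\gamma^2$ fraction in expectation. This argument yields a random linear function that can be sampled with value queries. Online gradient ascent on these functions finds the fractional solution.

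\subsection{Results}
\begin{itemize}
\item \textbf{A budget-sharing rule.} Section~\ref{sec:share} gives explicit levels that are feasible for every collection of blocks, and that credit each block with $\gamma^2$ in expectation.
\item \textbf{Main result: a $(1-1/e)^2$-approximation for every distribution.} Theorem~\ref{thm:main} achieves $\gamma^2-\epsilon$ for all monotone submodular functions. The main theorem of~\cite{BPRSS} is the independent case.
\item \textbf{Matching hardness.} Theorem~\ref{thm:hard} shows that $\gamma^2+\epsilon$ is NP-hard. Thus $\gamma^2$, whose optimality was raised in~\cite{BPRSS}, is the exact threshold for general distributions. The reduction uses correlation, and makes no claim about the independent case.
\end{itemize}

\subsection{Related work}

\paragraph{Adaptive seeding.} Seeman and Singer~\cite{SS} introduced the problem and treated the triggering model. The closest work to ours is that of Badanidiyuru et al.~\cite{BPRSS}, from which we take the decomposition into blocks. Horel and Singer~\cite{HS} gave scalable algorithms for additive objectives, and Rubinstein, Seeman and Singer~\cite{RSS} studied node costs. We know of no published constant-factor guarantee for submodular adaptive seeding under general distributions.

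\paragraph{Two-stage submodular maximization.} Balkanski et al.~\cite{BKMS} introduced the problem of choosing a small ground set that serves a random submodular function. Stan et al.~\cite{SZKK} obtained the ratio $(1-e^{-2})/2$. In our terms each node there brings a single neighbor, so there is no choice within a block and all blocks have the same size. Nikolaou et al.~\cite{NSIT} apply online gradient methods to a concave relaxation of that problem, for weighted threshold potentials. Our outer loop is in the same spirit.

\paragraph{Techniques.} The levels are related to contention resolution~\cite{CVZ}, especially in random order~\cite{LS}. Exponential clocks for submodular functions come from Calinescu et al.~\cite{CCPV}. Exponentially weighted marginals come from non-oblivious search~\cite{FW,ZDCHY}. Our hardness result is a short product construction on top of~\cite{F,FLT}.

\section{Sharing a budget among random blocks}\label{sec:share}

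This section involves no submodular function. A \emph{configuration} $\Pi$ is a finite set of points $i$, with sizes $b_i\in(0,1]$ and distinct times $t_i\in[0,1]$. Giving point $i$ level $\lambda_i$ costs a fraction $b_i\ln\frac1{1-\lambda_i}$ of the budget. This is the rate at which greedy selection collects the value of an unknown set of size $b_i$. Put
\[
\theta_i=1-b_i,\qquad \rho_i=\prod_{l:\,t_l<t_i}\theta_l,\qquad p=\prod_i\theta_i,\qquad B=\sum_i b_i .
\]
We use the constants and functions
\[
a=\frac1{2e},\quad \eta=\gamma+a=1-a,\quad \beta=1-\frac2e,\quad
\delta(\theta)=\frac{e^{-2}}{1-\beta\theta},\quad \chi(B)=\min\Big\{1,\frac{3.2}{B+e-1}\Big\}.
\]
Note that $\delta(\theta)\le\delta(1)=a$. The \emph{level} of point $i$ is
\begin{equation}\label{eq:level}
\lambda_i=\gamma\rho_i+\theta_i\,\delta(\theta_i)\,\rho_i^2+a\,p\,\chi(B)\ \in[0,1).
\end{equation}
A point of size one gets level $\gamma\rho_i$ and leaves nothing to later points. The second term is a bonus for smaller points, and the third distributes leftover budget. Adding a point never raises the level of another point.

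\subsection{The levels fit the budget}

\begin{lemma}\label{lem:budget}
For every configuration, $\sum_i b_i\ln\frac1{1-\lambda_i}\le1$.
\end{lemma}

\begin{proof}
Let $\lambda_i^0\le\eta$ be the sum of the first two terms of~\eqref{eq:level}. Fix a point, drop its index, and put $x=\gamma\rho\in[0,\gamma]$. Then $\lambda^0=x+\theta\delta x^2/\gamma^2$. We claim that
\begin{equation}\label{eq:steps}
b\ln\frac1{1-\lambda^0}\le\ln\frac{1-\theta x}{1-x},
\qquad
\frac{b\lambda^0}{1-\lambda^0}\le\frac1{1-x}-\frac1{1-\theta x}.
\end{equation}
Both are equalities when $\theta=0$, so let $\theta>0$.

The first inequality says that $g(x)\ge0$, where
\[
g(x)=1-\Big(\frac{1-x}{1-\theta x}\Big)^{1/b}-x-\frac{\theta\delta x^2}{\gamma^2}.
\]
We have $g(0)=g'(0)=0$ and $g''(0)=\theta(1-2\delta/\gamma^2)>0$. Also
\[
g'''(x)=\theta(1-x)^{1/b-3}(1-\theta x)^{-1/b-3}\big(2\theta-1-6\theta x(1-x)\big).
\]
The last factor decreases on $[0,1/2]$ and is negative on $[1/2,\gamma]$. Hence $g''$, and then $g'$, changes sign at most once, from positive to negative. So it suffices to show $g(\gamma)\ge0$.

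Since $1-\gamma-\theta\delta=\frac1e\cdot\frac{1-\gamma\theta}{1-\beta\theta}$, taking logarithms turns $g(\gamma)\ge0$ into
\[
\sum_{m\ge1}\frac{\gamma^m-\beta^m}{m}\,\theta^m\le\sum_{m\ge1}T_m\theta^m,
\qquad T_m=\sum_{l>m}\frac{\gamma^l}{l}.
\]
This holds term by term. For $m=1$ both coefficients are $1/e$. For $m=2,3$ those on the left are below $0.165$ and $0.079$, while $T_2>0.168$ and $T_3>0.083$. Finally $T_4>0.043>\gamma^4/4$, and $mT_m/\gamma^m$ increases with $m$.

The second inequality in~\eqref{eq:steps} rearranges to $\lambda^0\le x/(1-\theta x(1-x))$, which follows from
\[
\frac1{1-x}-\theta x\ \le\ e-\gamma\theta\ \le\ (e-1)^2(1-\beta\theta)=\frac{\gamma^2}{\delta}.
\]

The next point in time has $\theta x$ in place of $x$, so~\eqref{eq:steps} telescopes. With $\Lambda(p)=-\ln(1-\gamma p)$,
\[
\sum_i b_i\ln\frac1{1-\lambda^0_i}\le1-\Lambda(p),
\qquad
\sum_i\frac{b_i}{1-\lambda_i^0}\le B+e-\frac1{1-\gamma p}.
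\]
Let $Z=\sum_i b_i\,a\chi(B)/(1-\lambda_i^0)$. Since $a\chi(B)/(1-\lambda_i^0)\le1$, we have $Z\le B\le\ln(1/p)$. For the same reason, convexity shows that the third term of~\eqref{eq:level} adds at most $Z\ln\frac1{1-p}$ to the cost. It remains to bound this by $\Lambda(p)$, for $0<p<1$.

The ratio $\Lambda(p)/\ln\frac1{1-p}$ is decreasing, because the ratio of the derivatives is.
\begin{itemize}
\item If $p\le0.3$, the ratio exceeds $0.589$, and $Z\le3.2a<0.589$.
\item If $0.3\le p\le2/3$, the ratio exceeds $0.498$, and $Z\le a\big(\ln\frac{10}3+e-\frac1{1-0.3\gamma}\big)<0.495$.
\item If $p\ge2/3$, the inequality $\ln(1/y)\le(1-y)/\sqrt y$ for $0<y\le1$ gives $Z\ln\frac1{1-p}\le\sqrt{p(1-p)}\le\frac12<\Lambda(p)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Every size is credited $\gamma^2$}

A point at time $t$ will set aside a fraction $K_\Pi(t)$ of its gain. The number $c_\Pi(b,t)$ is the credit that a new point of size $b$ would receive at time $t$.

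\begin{lemma}\label{lem:credit}
For every configuration $\Pi$ there are a continuous nonincreasing function $K_\Pi:[0,1]\to[0,1]$ with $K_\Pi(1)=0$, and efficiently computable numbers $c_\Pi(b,t)\in[0,1]$, such that for all $b\in(0,1]$:
\begin{enumerate}
\item[(i)] $\int_t^1c_\Pi(b,s)\,ds\le K_\Pi(t)$ for all $t$.
\item[(ii)] If $\Pi'$ is $\Pi$ with a new point of size $b$ at time $t$, and $\lambda$ is the level of that point, then $c_\Pi(b,t)\le\lambda\,(1-K_{\Pi'}(t))$.
\item[(iii)] Let $\Pi$ be a Poisson process on $[0,1]$ with finitely many types $j$, of sizes $b_j$ and rates $q_j$, where $\sum_jq_jb_j=1$. Then $\E\int_0^1c_\Pi(b,t)\,dt\ge\gamma^2$.
\end{enumerate}
\end{lemma}

We use one elementary fact repeatedly. Suppose $g\ge0$ before a point $t^*$ of an interval and $g\le0$ after it, where $t^*$ may be an endpoint. Then
\begin{equation}\label{eq:cross}
\int wg\ \ge\ w(t^*)\int g\qquad\text{for nonincreasing }w,
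\end{equation}
and the reverse inequality holds for nondecreasing $w$.

\begin{proof}
\textbf{Definitions.} Let $\rho(t)=\prod_{t_i\le t}\theta_i$ and $w_i=b_i\rho_i$, so that $\rho(t)=p+\sum_{t_i>t}w_i$. For $\nu\in\{\eta,1\}$ put
\[
\kappa_\nu(s)=1-e^{-\nu s},\qquad
D_\nu(s)=\max_{\theta\in[0,1]}\int_0^s\big(\gamma+\theta(\nu-\gamma)\big)\big(1-\theta\kappa_\nu(s')\big)\,ds'-\kappa_\nu(s).
\]
Let $h(t)=\kappa_1(1-t)-a$ for $t\le0.6$, and $h(t)=0$ for $t>0.6$. Define
\begin{align*}
K^0(t)&=p\,\kappa_1(1-t)+\sum_{t_i>t}w_i\,\kappa_\eta(t_i-t),\\
K^1(t)&=p\,D_1(1-t)+\sum_{t_i>t}w_i\,D_\eta(t_i-t),\\
\bar K_\Pi(t)&=K^0(t)+K^1(t)+p\int_t^1(1-\rho(s))h(s)\,ds .
\end{align*}
We have $K^0\le\gamma$, $0\le h<0.45$, and $0\le D_\nu<0.075$ (see Appendix~\ref{app}). Thus $\bar K_\Pi<1$. Abbreviating $\rho=\rho(t)$ and $\delta=\delta(\theta)$, let
\[
\sigma_\theta(t)=\gamma\rho+\theta\delta\rho^2+a\theta p-\theta(\gamma+\theta\delta)\rho K^0(t)-a\theta^2p\rho\,\kappa_1(1-t).
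\]
Finally, with $\lambda$ and $\Pi'$ as in (ii), set
\[
K_\Pi(t)=\max_{\theta\in[0,1]}\int_t^1\sigma_\theta(s)\,ds,
\qquad
c_\Pi(b,t)=\min\big\{\sigma_{1-b}(t),\ \lambda\,(1-\bar K_{\Pi'}(t))\big\}.
\]

\medskip\noindent\textbf{Properties (i) and (ii).} Everything except (iii) follows once we show that $\sigma_\theta\ge0$ and $K_\Pi\le\bar K_\Pi$. Put $\alpha=\gamma+\theta\delta$ and $\alpha'=\alpha+a\theta$. Then $\alpha\le\gamma+\theta(\eta-\gamma)$ and $\alpha'\le\gamma+\theta(1-\gamma)$. Substituting $\rho=p+\sum_{t_i>t}w_i$ gives
\begin{equation}\label{eq:split}
\sigma_\theta(t)=\sum_{t_i>t}w_i\big[\gamma+\rho(t)\phi(t_i-t)\big]+p\big[\gamma+a\theta-\rho(t)\psi(t)\big],
\end{equation}
where
\[
\phi(s)=\alpha(1-\theta\kappa_\eta(s))-\gamma,\qquad \psi(t)=\theta\big(\alpha'\kappa_1(1-t)-\delta\big).
\]
Each bracket is affine in $\rho(t)$ and nonnegative at $\rho(t)=0$ and $\rho(t)=1$. So $\sigma_\theta\ge0$.

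Integrate the $i$-th bracket from $t$ to $t_i$, and put $L=t_i-t$. Apply~\eqref{eq:cross} with $g(s)=-\phi(t_i-s)$ and $w=\rho$. The integral is at most a convex combination of $\gamma L$ and $\int_0^L\alpha(1-\theta\kappa_\eta)$. Both are at most $\kappa_\eta(L)+D_\eta(L)$.

The last bracket of~\eqref{eq:split} equals $\alpha'(1-\theta\kappa_1(1-t))+(1-\rho(t))\psi(t)$. The first summand integrates over $[t,1]$ to at most $\kappa_1(1-t)+D_1(1-t)$. For the second, note that
\[
\frac{\delta}{a}=\frac1{1+(1-\theta)(e/2-1)}\ge1-\frac{1-\theta}e\ge\alpha' .
\]
Hence $\psi\le\theta\alpha'\tilde h$, where $\tilde h(s)=\kappa_1(1-s)-a$ and $\theta\alpha'\le1$. The function $\tilde h$ is decreasing, and $\int_{0.6}^1\tilde h=0.4\eta-1+e^{-0.4}<0$. So~\eqref{eq:cross} gives $\int_t^1(1-\rho)\tilde h\le0$ for every $t\ge0.6$. It follows that $\int_t^1(1-\rho)\psi\le\int_t^1(1-\rho)h$ for all $t$. Adding these bounds gives $K_\Pi\le\bar K_\Pi$.

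\medskip\noindent\textbf{Property (iii): reduction to two parameters.} Let $\theta=1-b$. Inserting the new point multiplies $p$, the later $w_i$, and the later values of $\rho$ by $\theta$. Its level is
\[
\lambda=\gamma\rho+\theta\delta\rho^2+a\theta p\,\chi(B+b)\le\min\{1,\ \alpha\rho+a\theta p\}.
\]
Using also $K^0(t)\le\rho\,\kappa_1(1-t)$, we obtain
\begin{equation}\label{eq:clower}
c_\Pi(b,t)\ge\sigma_\theta(t)-\theta\Big[ap\big(1-\chi(B+b)\big)+K^1(t)+p\int_t^1(1-\theta\rho(s))h(s)\,ds\Big].
\end{equation}

Let $\mu=\sum_jq_jb_j(1-b_j)\in[0,1]$. The product formula for Poisson processes gives
\[
\E\rho(t)=e^{-t},\qquad \E\rho(t)^2=e^{-(1+\mu)t},\qquad \E[p\rho(t)]=e^{-1-\mu t}.
\]
Given the process up to time $t$, the expectation of $p$ is $\rho(t)e^{t-1}$, and the weights $w_i$ have expected density $\rho(t)e^{t-s}$ at time $s>t$. Therefore $\E[\rho(t)K^0(t)]=e^{-(1+\mu)t}Q(1-t)$, where
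\[
Q(\tau)=e^{-\tau}\kappa_1(\tau)+\int_0^\tau e^{-s}\kappa_\eta(s)\,ds=1-e^{-2\tau}-\frac{1-e^{-(1+\eta)\tau}}{1+\eta}.
\]
The function $Q$ is increasing on $[0,1]$. In the same way,
\begin{equation}\label{eq:K1}
\E\int_0^1K^1=\frac1e\int_0^1D_1+\int_0^1(e^{-s}-e^{-1})D_\eta(s)\,ds<0.0026,
\end{equation}
where the numerical bound is verified in Appendix~\ref{app}.

Weighting the law of $\Pi$ by $ep$ gives a Poisson process with rates $q_j(1-b_j)$. Under it, $B$ has mean $\mu$ and variance $\sum_jq_jb_j\cdot b_j(1-b_j)$, which is at most $\mu(1-\mu)$ by Jensen's inequality. So $\E[pB^2]\le\mu/e$. Moreover,
\[
1-\chi(B+b)\le\frac{(B-0.48-\theta)_+}{3.2}\le\frac{B^2}{12.8\,(0.48+\theta)}.
\]

Now integrate~\eqref{eq:clower} and take expectations. Appendix~\ref{app} shows that $\frac ae-\frac1e\int_0^1th(t)\,dt-0.0026>0.0477$. We get $\E\int_0^1c_\Pi(b,t)\,dt\ge\gamma^2+\theta\,\mathcal E(\theta,\mu)$, where
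\begin{align*}
\mathcal E(\theta,\mu)&=0.0477-\frac{a\mu}{12.8\,e\,(0.48+\theta)}-\int_0^1e^{-\mu t}H_\theta(t)\,dt,\\
H_\theta(t)&=e^{-t}\Big[\gamma Q(1-t)-\delta(\theta)\big(1-\theta Q(1-t)\big)\Big]+\frac\theta e\Big[a\kappa_1(1-t)-t\,h(t)\Big].
\end{align*}

\medskip\noindent\textbf{Property (iii): $\mathcal E$ is positive on $[0,1]^2$.} Let $\bar Q$ be the average of $Q(1-t)$ with weight $e^{-(1+\mu)t}$. Since $Q(1-t)$ decreases in $t$, this average is smallest at $\mu=0$, where it exceeds $0.3>\beta$ (Appendix~\ref{app}). Hence
\[
\delta(\theta)(1-\theta\bar Q)=e^{-2}\Big(1-(\bar Q-\beta)\frac{\theta}{1-\beta\theta}\Big)
\]
is concave in $\theta$, and so is $\mathcal E$. It suffices to treat $\theta=0$ and $\theta=1$.

Appendix~\ref{app} verifies that $H_0$ and $H_1$ each change sign once, from positive to negative, and that
\begin{equation}\label{eq:H}
\int_0^1H_0<0.0346,\quad \int_0^1tH_0>0,\qquad \int_0^1H_1<0.0464,\quad \int_0^1tH_1>0.0046 .
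\end{equation}
The weight $(1-e^{-\mu t})/t$ is nonincreasing and at least $\gamma\mu$. Applying~\eqref{eq:cross} to $g=tH_\theta$ gives $\int e^{-\mu t}H_\theta\le\int H_\theta-\gamma\mu\int tH_\theta$ for $\theta\in\{0,1\}$. Thus
\begin{align*}
\mathcal E(0,\mu)&\ge0.0477-0.0111\mu-0.0346>0,\\
\mathcal E(1,\mu)&\ge0.0477-0.0036\mu-0.0464+0.0029\mu>0.\qedhere
\end{align*}
\end{proof}

\section{Optimal approximation for arbitrary distributions}\label{sec:main}

When $\mathcal D$ is available only through samples, we assume that we know numbers $F$ and $W$ with $f_\omega(\bigcup_vN_\omega(v))\le F\le W\cdot\OPT$ for all $\omega$. Some dependence on $W$ is unavoidable, since a scenario of probability $1/W$ may carry all the value.

\begin{theorem}\label{thm:main}
For every constant $\epsilon>0$ there is a randomized algorithm that, given samples from an arbitrary $\mathcal D$, returns a policy of value at least $((1-1/e)^2-\epsilon)\OPT$. Both stages run in time polynomial in $n$ and $W$. If $\mathcal D$ is an explicit list of scenarios, or is an independent distribution as in~\cite{BPRSS}, both stages run in time polynomial in the input size, with no assumption on $W$.
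\end{theorem}

\noindent\textbf{Proof outline.} We round a fractional second-stage plan using the levels of Section~\ref{sec:share}. With each plan we associate a random affine function. In expectation it is at most the rounded value at that plan, and at least $\gamma^2$ times the value at every integral solution. Gradient ascent on these functions finds a good plan for a scenario. Duality then produces a function of the same kind for the first stage, to which we apply gradient ascent again.

\subsection{The Algorithm}

Fix a first-stage budget $\ell$ and a second-stage budget $d=k-\ell\ge1$. A fractional first stage is a vector $x\in\mathbb R_+^X$ with $\sum_vx_v\le\ell$. We round it by buying $n_v\sim\mathrm{Pois}(x_v)$ copies of each node $v$, independently. The event $\sum_vn_v>\ell$ is handled at the end.

\paragraph{Fractional plans.} Fix a scenario, and write $f=f_\omega$. A \emph{type} is a pair $j=(v,r)$ with $v\in X$ and $r\in\{1,\dots,d\}$. Its size is $b_j=r/d$. A \emph{plan} is a nonnegative vector $\xi=(\xi_{j,u})$, indexed by types $j=(v,r)$ and neighbors $u\in N_\omega(v)$. Put
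\[
q_j=\sum_u\xi_{j,u},\qquad y_{j,u}=r\,\xi_{j,u}/q_j ,
\]
with $y_j=0$ if $q_j=0$. Thus $q_j$ is the rate of type $j$, and $y_j$ is a fractional set of $r$ neighbors of $v$. The plans compatible with $x$ form the polytope
\[
P(x)=\Big\{\xi\ge0:\ \sum_rq_{(v,r)}\le x_v\ \text{ for all }v,\quad \sum_jq_jb_j\le1\Big\}.
\]

\paragraph{The procedure \textsc{Round}$(\xi)$.} Given the copies and a plan $\xi\in P(x)$ chosen independently of them:
\begin{enumerate}
\item Give each copy of $v$ the type $(v,r)$ with probability $q_{(v,r)}/x_v$, and ignore it with the remaining probability. Add $\mathrm{Pois}(1-\sum_jq_jb_j)$ dummy points with size $1$ and $y=0$.
\item Give the points independent uniform times, forming a configuration $\Pi$. Compute the levels~\eqref{eq:level} and put $z_i=\ln\frac1{1-\lambda_i}$.
\item Let $Y=\sum_iz_i\,y_{j(i)}$, where $j(i)$ is the type of $i$. Make $d$ independent draws. Each returns neighbor $u$ with probability $Y_u/d$, and nothing with the remaining probability. Output the set $T$ of neighbors drawn.
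\end{enumerate}
By Lemma~\ref{lem:budget}, $\sum_uY_u\le d$, so the last step is well defined. Always $|T|\le d$, and every member of $T$ is a realized neighbor of a purchased node. Averaged over the copies, $\Pi$ is a Poisson process as in Lemma~\ref{lem:credit}(iii). Let $V(\xi)=\E f(T)$.

\paragraph{Finding $x$ and $\xi$.} Both are found by projected online gradient ascent~\cite{Z}. Consider a convex set $P$ of diameter $\mathsf D$ and affine functions $L_1,\dots,L_M$ with gradients of norm at most $\mathsf G$. The method computes each point $\xi_m\in P$ from the gradients of $L_1,\dots,L_{m-1}$. For every such sequence of functions it guarantees
\begin{equation}\label{eq:regret}
\frac1M\sum_mL_m(\xi_m)\ge\max_{\xi\in P}\frac1M\sum_mL_m(\xi)-O\big(\mathsf{DG}/\sqrt M\big).
\end{equation}
We output a uniformly random iterate. The functions used for $\xi$ come from Lemma~\ref{lem:cert}, and those used for $x$ come from Lemma~\ref{lem:inner}.

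\subsection{Analysis}

Let $O\subseteq\bigcup_{v\in S}N_\omega(v)$ with $|O|\le d$. Partition $O$ into nonempty blocks $O_1,O_2,\dots$ with distinct parents $v_1,v_2,\ldots\in S$. Define the plan $\xi^O$ to have value $1/|O_l|$ at type $(v_l,|O_l|)$ and each $u\in O_l$, and zero elsewhere. Then $\xi^O\in P(\mathbf 1_S)$.

\begin{lemma}\label{lem:cert}
For every $\xi\in P(x)$ there is a random affine function $L$ such that
\[
\E L(\xi)\le V(\xi),\qquad \E L(\xi^O)\ge\gamma^2f(O)\quad\text{for all $S$ and $O$ as above.}
\]
Its gradient has entries in $[0,dF]$ and can be sampled in polynomial time.
\end{lemma}

\begin{proof}
For a type $j$, give each neighbor $u$ an independent exponential clock of rate $y_{j,u}$, and let $C_j(z)$ be the set of neighbors whose clocks ring by time $z$. Sample a fresh Poisson process $\Pi$ as in \textsc{Round}$(\xi)$, with independent clocks for each point. Let $C^i$ be the set $C_{j(i)}(z_i)$ of point $i$, and put
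\[
A_t=\bigcup_{t_i<t}C^i,\qquad A=\bigcup_iC^i,\qquad \Delta_i=f_{A_{t_i}}(C^i).
\]
Given $\Pi$, the set $A$ is distributed as the outcome of $\mathrm{Pois}(d)$ draws in step~3. By submodularity, the expected value of the outcome is concave in the number of draws. Jensen's inequality gives
\begin{equation}\label{eq:A}
\E\sum_i\Delta_i=\E f(A)\le V(\xi).
\end{equation}

Choose $t\in[0,1]$ uniformly. For each type $j=(v,r)$, let $\lambda=1-e^{-z}$ be the level of a point of size $b_j$ inserted into $\Pi$ at time $t$. Draw $\zeta\in[0,z]$ with density $e^{\zeta-z}/\lambda$, and let $C=C_j(\zeta)$, using fresh clocks. Put
\[
G_{j,u}=c_\Pi(b_j,t)\,\big[f_{A_t}(C)+r\,f_{A_t\cup C}(u)\big]\in[0,dF].
\]
(If $\lambda=0$, then $c_\Pi(b_j,t)=0$ and we put $G_{j,u}=0$.) Define
\[
L(\xi')=L^0+\langle G,\xi'\rangle,\qquad
L^0=\int_0^1f(A_s)\,\big(-dK_\Pi(s)\big)=\sum_iK_\Pi(t_i)\Delta_i .
\]

\emph{The value at $\xi$.} Fix $\Pi$, its clocks, $t$ and $j$. Let $g(\zeta)=\E f_{A_t}(C_j(\zeta))$. Then $g(0)=0$ and $g'(\zeta)=\E\sum_uy_{j,u}f_{A_t\cup C_j(\zeta)}(u)$. By Lemma~\ref{lem:credit}(ii),
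\[
\E\sum_u\xi_{j,u}G_{j,u}
=q_j\frac{c_\Pi(b_j,t)}{\lambda}\int_0^ze^{\zeta-z}(g+g')\,d\zeta
=q_j\frac{c_\Pi(b_j,t)}{\lambda}\,g(z)
\le q_j\big(1-K_{\Pi'}(t)\big)g(z),
\]
where $\Pi'$ includes the inserted point. The insertion can only lower the other levels, so with the same clocks it can only shrink $A_t$. Hence $g(z)$ is at most the expected value of $\Delta$ for the inserted point in $\Pi'$.

The Mecke formula~\cite[Theorem 4.1]{LP} states that, for nonnegative $\Psi$,
\[
\E\sum_{i\in\Pi}\Psi(i,\Pi)=\sum_jq_j\int_0^1\E\,\Psi\big((j,t),\Pi\cup\{(j,t)\}\big)\,dt .
\]
Dummy points have $\Delta_i=0$, so it yields $\E\langle G,\xi\rangle\le\E\sum_i(1-K_\Pi(t_i))\Delta_i$. Adding $\E L^0$ and using~\eqref{eq:A} proves the first inequality.

\emph{The value at $\xi^O$.} Write $O_{<l}=O_1\cup\dots\cup O_{l-1}$ and $g_l=f_{O_{<l}}(O_l)$. Define the overlap of block $l$ with a set $A'$ by
\[
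o_l(A')=g_l-f_{A'\cup O_{<l}}(O_l).
\]
It is nonnegative and nondecreasing in $A'$. Also
\[
\sum_lg_l=f(O),\qquad \sum_lo_l(A')=f(O)-f_{A'}(O)\le f(A').
\]
For any set $C$, monotonicity and submodularity give
\[
f_{A_t}(C)+\sum_{u\in O_l}f_{A_t\cup C}(u)\ge f_{A_t}(O_l)\ge g_l-o_l(A_t).
\]
Therefore, with $c_l(t)=c_\Pi(|O_l|/d,t)$,
\[
\E\langle G,\xi^O\rangle\ge\sum_lg_l\,\E\int_0^1c_l(t)\,dt-\E\sum_l\int_0^1c_l(t)\,o_l(A_t)\,dt .
\]
The first sum is at least $\gamma^2f(O)$ by Lemma~\ref{lem:credit}(iii). Since $o_l(A_t)$ is nonnegative and nondecreasing in $t$, Lemma~\ref{lem:credit}(i) gives
\[
\sum_l\int_0^1c_l(t)\,o_l(A_t)\,dt\le\sum_l\int_0^1o_l(A_t)\,\big(-dK_\Pi(t)\big)\le L^0 .
\]
This proves the second inequality.
\end{proof}

Let $\OPT(S,\omega)$ be the best value of at most $d$ realized neighbors of $S$ in scenario $\omega$.

\begin{lemma}\label{lem:inner}
Given $x$, $\omega$ and $\epsilon'>0$, in time polynomial in $n$ and $1/\epsilon'$ one can sample a plan $\xi\in P(x)$ and the gradient of an affine function $U$ on $\mathbb R^X$, with entries in $[0,dF]$, such that
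\[
\E U(x)\le\E V(\xi)+\epsilon'F,\qquad \E U(\mathbf 1_S)\ge\gamma^2\,\OPT(S,\omega)\quad\text{for all }S\subseteq X.
\]
\end{lemma}

\begin{proof}
Run gradient ascent on $P(x)$, drawing $L_m$ from Lemma~\ref{lem:cert} at the current point $\xi_m$. Polynomially many steps make the error in~\eqref{eq:regret} at most $\epsilon'F$. Let $\xi$ be a uniformly random iterate, and let $\bar L=\bar L^0+\langle\bar G,\cdot\rangle$ be the average of the $L_m$. By LP duality,
\[
\max_{\xi'\in P(x)}\langle\bar G,\xi'\rangle=\min\Big\{\pi_0+\sum_v\pi_vx_v:\ \pi\ge0,\ \ \pi_v+\tfrac rd\,\pi_0\ge\bar G_{(v,r),u}\ \text{ for all }v,r,u\Big\}.
\]
Take an optimal $\pi$. We may truncate each $\pi_v$ at $dF$. Put $U(x')=\bar L^0+\pi_0+\sum_v\pi_vx'_v$.

Then $U(x)=\max_{P(x)}\bar L$, and the first claim follows from~\eqref{eq:regret} and Lemma~\ref{lem:cert}. If $O$ attains $\OPT(S,\omega)$, weak duality gives $U(\mathbf 1_S)\ge\bar L(\xi^O)$, and the second claim follows from Lemma~\ref{lem:cert}.
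\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ be an optimal first stage, let $\ell=|S^*|$, and put $\epsilon'=\epsilon/W$. Suppose first that $\ell>1/\epsilon^2$ and that $\ell$ is known.

\emph{The fractional first stage.} Given $x$, the second-stage rule computes $\xi$ by Lemma~\ref{lem:inner}, without looking at the copies, and applies \textsc{Round}$(\xi)$. Let $\mathrm{val}(x)$ be its expected value, over the copies and the scenario.

Run gradient ascent on $\{x\ge0:\sum_vx_v\le\ell\}$. At step $m$, draw a fresh scenario and use the function $U_m$ that Lemma~\ref{lem:inner} gives at $x_m$. Then $\E U_m(x_m)\le\E\,\mathrm{val}(x_m)+\epsilon'F$ and $\E U_m(\mathbf 1_{S^*})\ge\gamma^2\OPT$. By~\eqref{eq:regret}, after polynomially many steps a uniformly random iterate $x$ satisfies
\[
\E\,\mathrm{val}(x)\ge\gamma^2\OPT-2\epsilon'F\ge(\gamma^2-2\epsilon)\OPT .
\]

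\emph{The first-stage budget.} Let $N=\sum_vn_v$. If $N>\ell$, keep a uniformly random set of $\ell$ copies, and otherwise keep them all. Let $S$ be the set of nodes with a kept copy. In the second stage, compute $T$ using all the copies, and delete its members that have no parent in $S$. This policy is always feasible.

Each member of $T$ survives with probability at least $\min\{1,\ell/N\}$. Let $V_0$ be the expectation of $f_\omega(T)$ given $x$ and the numbers $n_v$. By submodularity, the feasible policy has conditional value at least $V_1=V_0\min\{1,\ell/N\}$. In particular $V_1\le\OPT$, so
\[
V_0-V_1=V_1\,(N/\ell-1)_+\le\OPT\,(N/\ell-1)_+ .
\]
Given $x$, the variable $N$ is Poisson with mean at most $\ell$, so $\E(N/\ell-1)_+\le1/\sqrt\ell\le\epsilon$. The policy therefore has value at least $(\gamma^2-3\epsilon)\OPT$.

\emph{Choosing $\ell$.} Build this policy for every integer $\ell$ with $1/\epsilon^2<\ell<k$. Also try every $S$ of size at most $\min\{k,1/\epsilon^2\}$ with a greedy second stage. If $|S^*|\le1/\epsilon^2$, one of the latter has value at least $\gamma\,\OPT$~\cite{NWF}. All outcomes lie in $[0,F]$, so polynomially many simulations select the best candidate with expected loss at most $\epsilon'F$. Rescaling $\epsilon$ proves the claim for sampled distributions.

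\emph{Removing $W$.} Let $m(\omega)$ be the sum of $f_\omega(u)$ over $u\in\bigcup_vN_\omega(v)$, and put $F=\E\,m(\omega)$. Seeding one node and one fixed neighbor is feasible, so $F\le n^2\,\OPT$. Multiply the probability of each scenario by $m(\omega)/F$, and its objective by $F/m(\omega)$. Scenarios with $m(\omega)=0$ have no value and disappear. Every policy keeps its value, and the assumption now holds with $W=n^2$.

The new distribution is easy to sample from an explicit list. In the independent model, choose one neighbor $u$ with probability proportional to $\Pr[u\in R]\,f(u)$, force it to appear, and sample the others as usual.
\end{proof}

\subsection{Hardness of beating $(1-1/e)^2$}

We use the following form of Feige's theorem~\cite{F}, from Feige, Lov\'asz and Tetali~\cite{FLT}. Fix $\epsilon>0$. Given a family $\mathcal F$ of subsets of a universe $\mathcal U$ and an integer $t$, it is NP-hard to distinguish between two cases:
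\begin{itemize}
\item some $t$ sets of $\mathcal F$ cover $\mathcal U$;
\item for every $s\le2t$, any $s$ sets cover at most a $1-(1-1/t)^s+\epsilon$ fraction of $\mathcal U$.
\end{itemize}
Instances with bounded $t$ can be solved by enumeration. After adjusting $\epsilon$, we may therefore replace the last bound by $1-e^{-s/t}+\epsilon$.

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$ it is NP-hard to distinguish $\OPT=1$ from $\OPT\le(1-1/e)^2+\epsilon$. This holds when the network and the objective do not depend on the scenario, the objective is an explicit coverage function, and the realization is uniform over an explicit list.
\end{theorem}

\begin{proof}
Let $X=\mathcal F$, $\N(X)=\mathcal U\times\mathcal F$ and $k=2t$. Join $C\in X$ to $(u,C')$ whenever $u\in C$. The realization is $\{u\}\times\mathcal F$ for a uniformly random $u\in\mathcal U$. Let
\[
f(T)=\frac1{|\mathcal U|}\Big|\bigcup_{(u,C')\in T}C'\Big| .
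\]
If $S$ does not cover $u$, nothing can be seeded. Otherwise the second stage may choose any $2t-|S|$ sets of $\mathcal F$. So the value of $S$ is the fraction of $\mathcal U$ that it covers, times the largest fraction that $2t-|S|$ sets cover.
\begin{itemize}
\item \textbf{Completeness.} Using a cover of size $t$ in both stages gives value $1$.
\item \textbf{Soundness.} With $x=|S|/t$, the value is at most $(1-e^{-x})(1-e^{x-2})+3\epsilon$. The product is largest at $x=1$, where it equals $\gamma^2$.
\end{itemize}
Rescaling $\epsilon$ completes the proof.
\end{proof}

The value of a policy on these instances can be estimated by simulation. Hence no randomized polynomial-time algorithm improves the constant in Theorem~\ref{thm:main} unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{thebibliography}{99}\small
\bibitem{BPRSS} A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, and Y. Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. \emph{SODA}, 2016. arXiv:1507.02351.
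\bibitem{BKMS} E. Balkanski, A. Krause, B. Mirzasoleiman, and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. \emph{ICML}, 2016.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}, 2007.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{STOC}, 2011.
\bibitem{F} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{FLT} U. Feige, L. Lov\'asz, and P. Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40(4), 2004.
\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.
\bibitem{GPRS} A. Gupta, M. P\'al, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. \emph{STOC}, 2004.
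\bibitem{HS} T. Horel and Y. Singer. Scalable methods for adaptively seeding a social network. \emph{WWW}, 2015.
\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LS} E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. \emph{ESA}, 2018.
\bibitem{NWF} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming}, 14, 1978.
\bibitem{NSIT} I. Nikolaou, M. Stouras, S. Ioannidis, and E. Terzi. Online two-stage submodular maximization. arXiv:2510.19480, 2025.
\bibitem{RSS} A. Rubinstein, L. Seeman, and Y. Singer. Approximability of adaptive seeding under knapsack constraints. \emph{EC}, 2015.
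\bibitem{SS} L. Seeman and Y. Singer. Adaptive seeding in social networks. \emph{FOCS}, 2013.
\bibitem{ShS} D. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. \emph{J. ACM}, 53(6), 2006.
\bibitem{SZKK} S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi. Probabilistic submodular maximization in sub-linear time. \emph{ICML}, 2017.
\bibitem{ZDCHY} Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. \emph{ICML}, 2022.
\bibitem{Z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{The constants in Lemma~\ref{lem:credit}}\label{app}

All numbers below are values of closed-form expressions. Those marked $\approx$ are accurate to within $10^{-5}$.

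\paragraph{The functions $D_\nu$.} Integrating the definition, with $b=1-\theta$, gives
\[
D_\nu(s)=\max_{b\in[0,1]}\big\{b^2A_1+b(1-b)A_2\big\},\qquad
A_1=\gamma s-\kappa_\nu(s),\quad A_2=\nu s-(2-\gamma/\nu)\kappa_\nu(s).
\]
Both $A_1$ and $A_2$ are convex in $s$ and vanish at $0$. So $D_\nu$ is convex and nonnegative, and $D_\nu(0)=0$. Maximizing the quadratic in $b$ gives the last column of the table.
\[
\begin{array}{cc|rr|l}
\nu&s&A_1\approx&A_2\approx&D_\nu(s)\le\\\hline
1&0.66&-0.06595&-0.00089&0\\
1&0.83&-0.03929&0.05858&0.0088\\
1&1&0&0.13534&0.0339\\
\eta&0.5&-0.01898&-0.00253&0\\
\eta&0.75&0.01633&0.05111&0.0188\\
\eta&1&0.07429&0.13250&0.0743
\end{array}
\]
Bound $D_\nu$ by its chords, and use $e^{-s}-e^{-1}\le0.478(1-s)$ on $[0.5,1]$. The expression in~\eqref{eq:K1} is then at most
\[
\frac{0.17}e\Big(0.0088+\frac{0.0339}2\Big)+0.478\Big(\frac{0.0188}{16}+\frac{0.0743}{96}\Big)<0.0026 .
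\]

\paragraph{The integrals.} Direct integration gives
\begin{align*}
I_0=\int_0^1e^{-t}Q(1-t)\,dt&=\frac1e\Big[\frac{\eta(e-1)}{1+\eta}-\gamma+\frac{1-e^{-\eta}}{\eta(1+\eta)}\Big]\approx0.18997,\\
I_1=\int_0^1te^{-t}Q(1-t)\,dt&=\frac1e\Big[\frac{\eta(e-2)}{1+\eta}-\frac1e+\frac{e^{-\eta}-1+\eta}{\eta^2(1+\eta)}\Big]\approx0.06195,\\
J_1=\int_0^1t\,h(t)\,dt&=0.18\eta-e^{-1}+0.4e^{-0.4}\approx0.04714,\\
J_2=\int_0^1t^2h(t)\,dt&=0.072\eta+2e^{-1}-1.16e^{-0.4}\approx0.01694 .
\end{align*}
Hence $(a-J_1)/e-0.0026>0.0477$, and at $\mu=0$ we have $\bar Q=I_0/\gamma>0.3$. The bounds~\eqref{eq:H} follow from
\begin{align*}
\textstyle\int H_0&=\gamma(I_0-e^{-2})\approx0.03454,&
\textstyle\int H_1&=\eta I_0-a\gamma+ae^{-2}-J_1/e\approx0.04631,\\
\textstyle\int tH_0&=\gamma I_1-\beta e^{-2}\approx0.00340,&
\textstyle\int tH_1&=\eta I_1-a\beta+a\beta/(2e)-J_2/e\approx0.00466 .
\end{align*}

\paragraph{The sign changes.} Put $\tau=1-t$. The function $e^tH_0=\gamma Q(\tau)-e^{-2}$ decreases in $t$. For $t>0.6$, so does $e^tH_1=\eta Q(\tau)-a+ae^{-\tau}\kappa_1(\tau)$. It remains to see that $H_1>0$ for $t\le0.6$, where
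\[
eH_1=\big[e^\tau(\eta Q(\tau)-a)+a\kappa_1(\tau)\big]-t\,h(t).
\]
At $\tau=0.4$ we have $Q(\tau)\approx0.26634>a/\eta$, and the bracket exceeds $0.110$. The bracket increases for $\tau\ge0.4$. The tangent to $e^{t-1}$ at $t=0.44$ gives $h(t)\le0.4962-0.5712\,t$ on $[0,0.6]$. Hence $t\,h(t)\le0.4962^2/(4\cdot0.5712)<0.108$, as required.

\end{document}
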